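# Answering One Question from Pooled Data with Multinomial Noise: Lower Bounds and a Nearly Quadratic Saving

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pooled data problem with multinomial noise, each item in a pool is read correctly with probability $p$ and otherwise as a uniformly chosen other label. The test reports the histogram of the readings. Arends (2022) derived a linear lower bound for recovering all labels, which means that noisy pooling is no cheaper, in order, than testing every item exactly. We investigate how far this extends when only one function of the labels is wanted. The number of labels $d$ and the probability $p\in(0,1)\setminus\{1/d\}$ are fixed, and the answer must be correct with probability at least $2/3$ for every label vector.

For non-adaptive tests the linear bound extends to every question. For adaptive tests it does not. For all large $k$ and all $m\ge k\log^6k$, we construct a yes/no question, defined on all label vectors, that needs $\Omega(km)$ exact individual tests but only $O(m)$ noisy tests on pools of at most $k$ items. The factor $k$ is the largest possible. In particular, there are questions for which $R$ exact tests can be replaced by $O(\sqrt R\log^3R)$ noisy ones.

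Conversely, a question that is defined on all label vectors and needs $R$ exact tests needs $\Omega(R^{1/4})$ noisy pooled tests. For yes/no questions whose certificate size is at most $\log^4R$ times their sensitivity, the exponent is exactly $1/2$. In general it remains between $1/4$ and $1/2$.

## 1 Notation

We write $[n]=\{1,\dots,n\}$. Logarithms without a base are natural.

### 1.1 Distances between distributions

For probability mass functions $P$ and $P'$, the Hellinger distance $h$ is given by
$$h^2(P,P')=\frac12\sum_y\Big(\sqrt{P(y)}-\sqrt{P'(y)}\Big)^2=1-\sum_y\sqrt{P(y)P'(y)}.$$
It is a metric, and $h^2$ is jointly convex. The total variation distance satisfies $\mathrm{TV}\le\sqrt{2h^2}$. It also satisfies Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, where KL is the relative entropy.

### 1.2 Asymptotic notation and random variables

Constants hidden in $O$, $\Omega$ and $\Theta$ may depend on $p$ and $d$ only. The binomial and multinomial distributions are denoted by Bin and Multin.

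## 2 Introduction

### 2.1 The pooled data problem

Each of $n$ items carries one of $d$ labels, and a test on a pool of items reports how often each label occurs in it. The usual goal is to recover all labels. An investigator may want much less, for example the frequency of an allele, or whether some pattern of labels occurs. We call any function of the label vector a *question*.

Without noise, pooling can be far cheaper than individual testing. One test counts the items with a given label, which otherwise takes on the order of $n$ tests.

### 2.2 Noisy model

In the model of Arends (2022), every item in a test is misread independently with probability $1-p$. The noise therefore grows with the pool. In a pool of $k$ items the counts fluctuate by about $\sqrt k$, while a single item changes them by at most one. A pool thus reaches $k$ items but carries about $1/k$ of a test's worth of information on each. This suggests that constant noise removes the advantage of pooling over exact individual testing.

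### 2.3 Results in prior research

Scarlett and Cevher (2017) established the noiseless threshold for non-adaptive recovery, which is of order $n/\log n$, and gave a framework for lower bounds under noise. Arends (2022) applied this framework to multinomial noise and derived a bound of order $n$ for two labels. For general $d$ the thesis asserts the same order for fixed designs, although its displayed bounds (5.18) and (5.28) are of order $n/\log n$. Hahn-Klimroth and Kaaser (2022) and Li et al. (2026) bound the number of tests under closely related item-level noise. All of these works concern recovery of the label vector.

General questions have been studied for noisy *individual* tests, from Feige et al. (1994) to Gu, Li, and Xu (2026). Such a test can be simulated by an exact one, so it never yields a saving. We know of no earlier lower bound for general questions under noisy pooled tests. Nor do we know of a question, defined on all label vectors, for which such tests were shown to beat exact randomized testing by more than a constant factor.

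### 2.4 Research problem

We ask how far the linear bound extends from full recovery to arbitrary questions. Fix $d$ and $p\in(0,1)\setminus\{1/d\}$, and require error at most $1/3$ on every label vector. Let $R(f)$ be the number of exact individual tests that the best randomized adaptive procedure needs for the question $f$.

1. Non-adaptive schemes need a number of tests that is linear in the number of items required to determine $f$. This holds with known or unknown label proportions (Theorem 4).
2. Adaptive schemes need $\Omega(R(f)^{1/4})$ tests when $f$ is defined on all label vectors. For monotone yes/no questions on two labels they need $\Omega(R(f)^{1/2})$ tests (Theorem 6).
3. With pools of at most $k$ items, at least $R(f)/k$ tests are trivially needed. Our main result is that this is attained up to a constant, for every large $k$ and every order of $R(f)$ from $k^2\log^6k$ upwards (Theorem 9).

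For the questions in the third statement, a noisy count of $k$ items is worth as much, up to a constant, as the list of their true labels.

### 2.5 Setup

Section 3 gives the definitions, Section 4 the lower bounds and Section 5 the example. The lemmas are proved in Appendix A.

The lower bounds use the blanket decomposition of Balle et al. (2019), followed by arguments of Nisan (1991) and Midrijanis (2004) and the theorem of Huang (2019). Aaronson et al. (2021) take a similar route for quantum queries. Montanaro (2010) proved a quantum analogue of the non-adaptive bound.

The example builds on the cheat sheets of Aaronson, Ben-David, and Kothari (2016), in which a short proof is hidden in a large table. It has three further known ingredients:

- the gap majority problem, as used by Ben-David and Blais (2020);
- secret sharing with linear codes (Massey, 1993);
- the elimination of competing candidates, which appears in various forms in Hirahara (2015), Ambainis et al. (2017) and Ben-David and Kothari (2026).

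The main difference from an ordinary cheat sheet is that the fast scheme cannot compute where the proof is hidden. It extracts one alleged proof from each of many places and plays these against each other.

## 3 Setting

### 3.1 Items and tests

The label vector is $\beta\in[d]^n$, with $d\ge2$. The set of vectors with label proportions $\pi$ is $\mathcal B(\pi)$. We fix $p\in(0,1)$ with $p\ne1/d$ and put
$$q=\frac{1-p}{d-1},\qquad w=\min(p,q).$$
Then $p\neq q$ and $0<w<1/d$.

A test is a non-empty set $X\subseteq[n]$. Each $j\in X$ is read as $\beta_j$ with probability $p$ and as each other label with probability $q$, independently over items and tests. The outcome is the histogram of the readings. Its distribution is denoted by $P_{\beta,X}$.

### 3.2 Questions and schemes

A *question* is a function $f$ whose domain is $[d]^n$ or $\mathcal B(\pi)$. A scheme, which may be randomized, *answers* $f$ if it outputs $f(\beta)$ with probability at least $2/3$ for every $\beta$ in the domain. Its cost is the largest number of tests in any run. We consider three optimal costs:

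- $T(f)$ for adaptive schemes;
- $T_k(f)$ for adaptive schemes with pools of at most $k$ items;
- $T^{\mathrm{na}}(f)$ for schemes that choose all pools before seeing an outcome. These include the deterministic and Bernoulli settings of Arends (2022).

An *exact test* reveals the true label of one item. Let $R(f)$ be the optimal cost of answering $f$ with adaptive exact tests. Let $D(f)$ be the optimal cost when the procedure must also be deterministic and always correct. Let $N(f)$ be the size of a smallest set of items whose labels determine $f$. Then
$$R(f)\le D(f)\le N(f),\qquad R(f)\le k\,T_k(f).\tag{3.1}$$
The last inequality holds because a noisy test can be simulated from the true labels in its pool.

### 3.3 Sensitivity and certificates

Let $f$ be defined on $[d]^n$. A set $B$ is *sensitive* at $\beta$ if some $\gamma$ that differs from $\beta$ exactly on $B$ has $f(\gamma)\ne f(\beta)$. The *sensitivity* $s(f)$ is the largest number of sensitive singletons at one vector. The *block sensitivity* $bs(f)$ is the largest number of disjoint sensitive sets at one vector.

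A *certificate* for $\beta$ is a set of items whose labels in $\beta$ force the answer $f(\beta)$. The *certificate size* $C(f)$ is the least number such that every vector has a certificate of at most that size. We use the following result.

**Theorem 1 (Huang, 2019).** *If $g:\{0,1\}^n\to\{0,1\}$ has degree $a$ as a real multilinear polynomial, then $s(g)\ge\sqrt a$.*

## 4 Lower bounds

We first measure how much attention a scheme pays to each item. The resulting inequality is then applied in the non-adaptive and in the adaptive setting.

### 4.1 Exposure of an item

**Lemma 2 (One test).** *If $\beta,\gamma\in[d]^n$ differ exactly on $B$, then every pool $X$ satisfies*
$$h^2(P_{\beta,X},P_{\gamma,X})\le\frac{|B\cap X|^2}{2w|X|}.$$

For a scheme with pools $X^{(1)},X^{(2)},\dots$, define the *exposure* of item $j$ under $\beta$ by
$$e_\beta(j)=\mathbb E_\beta\sum_{i:\,j\in X^{(i)}}\frac1{|X^{(i)}|}.$$
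Every test distributes one unit of exposure. A scheme of cost $m$ therefore satisfies
$$\sum_{j=1}^ne_\beta(j)\le m.\tag{4.1}$$

**Lemma 3 (Exposure).** *Suppose that a scheme answers $f$, that $f(\beta)\ne f(\gamma)$, and that $\beta$ and $\gamma$ differ exactly on $B$. Then*
$$\sum_{j\in B}e_\beta(j)\ge\frac{w}{200|B|}.$$

### 4.2 Non-adaptive setting

**Theorem 4.** *Every question on $[d]^n$ or on $\mathcal B(\pi)$ satisfies*
$$T^{\mathrm{na}}(f)\ge\frac{w}{800}\,N(f).$$

*Proof.* In a non-adaptive scheme of cost $m$, the exposure $e(j)$ does not depend on $\beta$. Let $J=\{j:e(j)\ge w/800\}$. By (4.1), $|J|\le800m/w$.

Two vectors in the domain that agree on $J$ are joined by a path within the domain. Each step changes one label outside $J$, or swaps two labels outside $J$. The set $B$ changed by a step has $|B|\le2$, so
$$\sum_{j\in B}e(j)<\frac{|B|\,w}{800}\le\frac w{200|B|}.$$
By Lemma 3, no step changes $f$. Hence the labels on $J$ determine $f$. □

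The order in Theorem 4 is attained. Let $f$ on $[d]^n$ count the items with label 1 in a set $S$, so that $N(f)=|S|$. Test $S$ a total of $\tau$ times, and let $\bar Y$ be the average number of readings equal to 1. The estimate
$$\widehat W=\frac{\bar Y-q|S|}{p-q}\qquad\text{is unbiased, with}\qquad\operatorname{Var}(\widehat W)\le\frac{|S|}{4\tau(p-q)^2}.\tag{4.2}$$
By Chebyshev's inequality, rounding $\widehat W$ answers $f$ once $\tau\ge3|S|/(p-q)^2$.

Theorem 4 also contains the linear bound for full recovery. If at least two labels occur, the identity on $\mathcal B(\pi)$ has $N=n-1$. A design with error at most $1/3$ for uniform $\beta\in\mathcal B(\pi)$ has that error for every $\beta$ once the items are randomly permuted. It therefore uses at least $w(n-1)/800$ tests, for every $d$ and in both settings of the thesis.

### 4.3 Adaptive setting

The exposure now depends on $\beta$, so Lemma 3 only gives local information. The following standard facts turn it into a global bound. The appendix proves them for $d$ labels.

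**Lemma 5.** *Let $f$ be a question on $[d]^n$.*

1. *An inclusion-minimal sensitive set has at most $s(f)$ items.*
2. *$D(f)\le bs(f)\,s(f)^2$.*
3. *If $f$ is a yes/no question, then $D(f)\le C(f)^2$.*

**Theorem 6.** *Every question on $[d]^n$ satisfies*
$$T(f)\ge\frac w{200}\max\big\{s(f),\,D(f)^{1/4}\big\}.$$
*A yes/no question on $[d]^n$ with $C(f)\le\lambda\,s(f)$, where $\lambda\ge1$, satisfies*
$$T(f)\ge\frac w{200\lambda}\sqrt{D(f)}.$$

*Proof.* We may assume that $f$ is not constant. Put $\mu=200\,T(f)/w$ and take an optimal scheme. Summing Lemma 3 over the sensitive singletons at one vector and using (4.1) gives $s(f)\le\mu$.

Next take $bs(f)$ disjoint sensitive sets at one vector, and shrink each to a minimal one. By Lemmas 3 and 5, each has exposure at least $w/(200s(f))$. Hence $bs(f)\le\mu\,s(f)$, and $D(f)\le\mu\,s(f)^3\le\mu^4$.

For the second claim, $D(f)\le C(f)^2\le\lambda^2\mu^2$. □

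Monotone Boolean functions have $C(f)=s(f)$ (Nisan, 1991), so the second bound applies to them with $\lambda=1$. By (3.1), both bounds remain valid with $R(f)$ in place of $D(f)$.

## 5 A question on which pooling has its full value

The question is built from boards and drawers. The boards pose a hard problem whose solution has a short proof. There is one drawer for every possible solution. Each drawer contains many pages and a lock that points to one of them. We ask whether some lock points to a correct proof.

A lock is $k$ times cheaper to open with noisy pools than with exact tests. A pooled scheme can therefore open all drawers, and it then needs only a few tests to discard each false proof. An exact procedure must either make progress on the boards or open a constant fraction of the locks.

### 5.1 Parameters

Let $k\ge64$ be a power of four. Let $c\ge20$ be a sufficiently large integer with $2^c\ge kc^4$. Put
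$$u=2^c,\qquad t=c^2,$$
and let $r$ be the least power of two with $r^2\ge utk$. Then
$$tk\le u,\qquad r\le2u/c,\qquad\log_2r\le c.\tag{5.1}$$

**Lemma 7 (The code).** *For all sufficiently large $c$ there is a linear code consisting of pairs $(\kappa,z)\in\{0,1\}^c\times\{0,1\}^t$ with the following properties.*

1. *The parts $z$ of two different codewords differ in more than $t/20$ places.*
2. *For a uniformly random codeword and any $I\subseteq[t]$ with $|I|\le t/20$, the part $\kappa$ is uniform and independent of $(z_i)_{i\in I}$.*

We fix such a code and call $\kappa$ the *key* of $z$.

### 5.2 The question

The *bit* of an item is 1 if its label is 1, and 0 otherwise. The question depends only on these bits. The items are divided as follows.

**Boards.** There are $c$ boards, each an $r\times r$ array. A board has value 1 if every row contains a 1, and value 0 otherwise. A list of $r$ numbers in $[r]$ can prove the value of a board:

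- it *proves value 1* if, for every $i$, its $i$-th number is a column in which row $i$ has a 1;
- it *proves value 0* if its first number is a row that contains only zeros.

**Drawers.** There is one drawer for each $b\in\{0,1\}^c$, so there are $u$ drawers. Each consists of a lock and $u$ pages, indexed by $\{0,1\}^c$.

**Locks.** A lock consists of $t$ blocks of $k$ items. A block *shows 1* if it has exactly $k/2+\sqrt k$ ones, and *shows 0* if it has exactly $k/2-\sqrt k$ ones. The lock is *valid* if every block shows a bit and these bits form the part $z$ of a codeword. A valid lock has a unique key.

**Pages.** A page consists of a flag bit and $c$ lists of $r$ numbers in $[r]$. Each number occupies $\log_2r$ bits.

Drawer $b$ is *good* if the following three conditions hold.

1. Its lock is valid, with key $\kappa$, say.
2. Its page $\kappa$ has flag 1.
3. For every $j\in[c]$, the $j$-th list on that page proves that board $j$ has value $b_j$.

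Let $f(\beta)=1$ if some drawer is good, and $f(\beta)=0$ otherwise. This defines $f$ on all of $[d]^n$, where $n=O(u^3c)$. Only the drawer indexed by the true board values can be good.

Whether a given drawer is good can be decided by reading its lock, one page, and at most $cr$ board entries. By (5.1), the number of bits involved is at most
$$tk+(1+cr\log_2r)+cr\le6uc.\tag{5.2}$$

### 5.3 Upper bound on the noisy pooled tests

To *read* a bit, we test its item alone $O(c)$ times. We then choose whichever of $p$ and $q$ is closer to the observed frequency of label 1. By Hoeffding's inequality, the constant can be chosen so that the error probability is at most $1/(100uc)$. The scheme has three steps.

**Step 1: open every lock.** Test every block of every lock, as one pool, $\tau=\lceil250/(p-q)^2\rceil$ times. Guess that the block shows 1 if the estimate (4.2) exceeds $k/2$, and guess 0 otherwise. For each drawer, find a codeword whose part $z$ is nearest to the guessed bits, and select the page given by its key.

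**Step 2: hold a knock-out tournament.** Consider a match between two drawers. We can name them $b$ and $b'$ so that $b_j=0$ and $b'_j=1$ for some $j$.

1. On the selected page of $b$, read the row $i$ that is alleged to be empty on board $j$.
2. On the selected page of $b'$, read the column $i'$ that is listed for row $i$ of board $j$.
3. Read entry $(i,i')$ of board $j$. Eliminate $b$ if it is 1, and eliminate $b'$ if it is 0.

After $u-1$ matches one drawer remains.

**Step 3: check the winner.** Read the bits that decide whether this drawer is good, and answer accordingly.

A match reads at most $2c+1$ bits. By (5.2), Steps 2 and 3 read at most $10uc$ bits in every run. All these readings are therefore correct with probability at least $9/10$. On that event the scheme answers 0 whenever $f(\beta)=0$.

Now suppose that drawer $b$ is good. By (4.2) and Chebyshev's inequality, each of its blocks is guessed wrongly with probability at most
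$$\frac1{4\tau(p-q)^2}\le\frac1{1000}.$$
By Markov's inequality, fewer than $t/40$ of its blocks are guessed wrongly with probability at least $24/25$. Lemma 7 then shows that its correct page is selected.

Every claim on that page is true. If the readings are correct, drawer $b$ therefore wins each of its matches, whatever the other pages contain, and it passes Step 3. The error probability is at most $1/10+1/25<1/3$.

Step 1 uses $\tau ut$ tests on pools of size $k$. The other steps use $O(uc^2)$ tests on single items. Hence
$$T_k(f)=O(ut).\tag{5.3}$$
The matches of one round can be played in parallel, so $O(c)$ stages suffice.

### 5.4 Lower bound on the exact individual tests

We construct two coupled random inputs with different answers, and show that a short procedure rarely tests an item on which they differ. Label 2 is used for the bit 0.

The input $\beta^0$ is drawn as follows, with all choices independent.

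- Every row of every board has a single 1, in a uniformly random column.
- Every drawer $b$ receives a uniformly random codeword $(\kappa_b,z_b)$. Its $i$-th block is uniform among the blocks that show $z_{b,i}$.
- All pages contain only zeros.

No flag is set, so $f(\beta^0)=0$.

To obtain $\beta^1$, choose $b^*\in\{0,1\}^c$ and rows $i_1,\dots,i_c\in[r]$ uniformly and independently of $\beta^0$. For each $j$ with $b^*_j=0$, erase the 1 in row $i_j$ of board $j$. The board values are now $b^*$. Set the flag on page $\kappa_{b^*}$ of drawer $b^*$, and write correct proofs on that page. Then $f(\beta^1)=1$.

Put $\delta=10^{-8}$ and $\alpha=10^{-10}$. Consider a deterministic procedure that makes at most $Q\le\alpha\,utk$ exact tests and never repeats an item. Its runs on the two inputs coincide unless one of the following happens in the run on $\beta^0$.

- $E_1$: for some $j$, it tests the 1 in row $i_j$ of board $j$.
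- $E_2$: it tests an item on page $\kappa_{b^*}$ of drawer $b^*$.

#### 5.4.1 The boards

At most $2Q/r$ rows receive more than $r/2$ tests. A test that is among the first $r/2$ in its row finds the 1 with conditional probability at most $2/r$. The expected number of rows in which the 1 is found, over all boards together, is therefore at most $4Q/r$.

Each row of board $j$ equals $i_j$ with probability $1/r$, independently of the run. Hence
$$\mathbb P(E_1)\le\frac{4Q}{r^2}\le4\alpha.\tag{5.4}$$

#### 5.4.2 The locks

Within a block the procedure sees draws without replacement, whichever positions it chooses. We may therefore represent each block by a uniformly random string with the required number of ones, and hand out its entries in order. This preserves the joint distribution of the keys and the run.

Put $\ell=\lfloor\delta k\rfloor$ and $\eta=10^{-3}$. Let $P_a$ be the distribution of the first $\ell$ entries of a block that shows $a$.

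**Lemma 8 (Short samples).** *There are distributions $P$, $P_0'$ and $P_1'$ such that $P_a=(1-\eta)P+\eta P_a'$ for $a\in\{0,1\}$.*

Accordingly, we declare each block *leaky* with probability $\eta$, independently. The first $\ell$ entries of a leaky block that shows $a$ are drawn from $P_a'$. Those of any other block are drawn from $P$, which does not depend on $a$. The remaining entries are drawn from their conditional distribution given $a$ and the first $\ell$ entries.

Call a block *revealed* if it is leaky or receives more than $\ell$ tests. Fix a drawer $b$. Let $Q_b$ be the number of tests in this drawer, and let $V_b$ be its number of revealed blocks. Since $\ell+1>\delta k$, Markov's inequality gives
$$\mathbb P\Big(V_b>\frac t{20}\Big)\le\frac{20}t\Big(\eta t+\frac{\mathbb EQ_b}{\delta k}\Big).\tag{5.5}$$

The run on $\beta^0$ can be simulated using randomness independent of $(\kappa_b,z_b)$, provided that we look up $z_{b,i}$ when block $i$ of drawer $b$ is revealed. Stop this simulation just before the number of lookups would exceed $t/20$.

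Once the independent randomness is fixed, the stopped simulation is a decision tree on $z_b$. Each of its leaves fixes at most $t/20$ coordinates. By Lemma 7, the key $\kappa_b$ is uniform at every leaf. The stopped run therefore touches page $\kappa_b$ with probability at most $\mathbb EQ_b/u$. It differs from the full run only if $V_b>t/20$.

We now average over $b=b^*$. Using (5.5), $\sum_bQ_b\le Q$ and $tk\le u$, we find
$$\mathbb P(E_2)\le\frac Q{u^2}+20\eta+\frac{20Q}{\delta\,utk}\le\alpha+0.02+0.2.\tag{5.6}$$

#### 5.4.3 Number of tests

By (5.4) and (5.6), the two runs differ with probability less than $1/4$. Averaging over its coins, a randomized procedure with at most $\alpha\,utk$ tests answers 1 on $\beta^0$ and on $\beta^1$ with probabilities that differ by less than $1/4$. To answer $f$ they must differ by at least $1/3$. Hence
$$R(f)>10^{-10}\,utk.\tag{5.7}$$

### 5.5 Results

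**Theorem 9.** *Fix $d\ge2$ and $p\in(0,1)\setminus\{1/d\}$. For every sufficiently large $k$ and every $m\ge k\log^6k$, there is a yes/no question $f$ on $[d]^n$, with $n=O(m^3)$, such that*
$$T_k(f)=\Theta(m)\qquad\text{and}\qquad R(f)=\Theta(km).$$
*For any fixed rational $\pi$ with at least two positive entries, the same two orders are attained by a question on $\mathcal B(\pi)$ for a sufficiently large population.*

*Proof.* Round $k$ down to a power of four, which changes it by a factor less than four. Take the least positive integer $c$ with $2^cc^2\ge m$ and $2^c\ge kc^4$. Then $c\ge\log_2k$, so $c$ is large.

One of the two conditions fails for $c-1$. If the first fails, then $2^cc^2=O(m)$. If the second fails, then $2^c<2kc^4$. In that case $c=O(\log k)$, and $2^cc^2=O(k\log^6k)=O(m)$. Thus $ut=\Theta(m)$ in both cases.

Now (5.3) and (5.7) give $T_k(f)=O(m)$ and $R(f)=\Omega(km)$. The opposite bounds follow from (3.1).

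For the last statement, rename the labels so that $\pi_1,\pi_2>0$, and add items that $f$ ignores. The pooled scheme is unaffected. Complete $\beta^0$ and $\beta^1$ to vectors in $\mathcal B(\pi)$ by arranging the remaining labels uniformly at random.

As the population grows, the first $Q$ labels tested among the added items tend in total variation to independent draws from $\pi$. This holds uniformly over the labels of the original items. A procedure could generate such draws itself, so the difference of $1/4$ in Section 5.4.3 increases by only $o(1)$. Hence (5.7) still holds. □

**Corollary 10.** *For fixed $d$ and $p$ as above, consider the yes/no questions on $[d]^n$ with $R(f)\ge3$ and $C(f)\le s(f)\log^4R(f)$. All of them satisfy*
$$T(f)=\Omega\big(\sqrt{R(f)}\,/\log^4R(f)\big).$$
*Among them are questions with arbitrarily large $R(f)$ and*
$$T(f)=O\big(\sqrt{R(f)}\,\log^3R(f)\big).$$

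*Proof.* The first claim follows from Theorem 6. For the second, let $k$ be a large power of four and take $m=\lceil k\log^6k\rceil$ in Theorem 9. Then $R(f)=\Theta(k^2\log^6k)$ and $T(f)=O(k\log^6k)$, which gives the stated bound.

It remains to check that $f$ belongs to the class. The board values can be certified with $cr$ items, which excludes all drawers but one. By (5.1) and (5.2), $C(f)\le cr+6uc\le8uc$.

If a drawer is good, changing any bit of its lock makes the answer 0. Hence $s(f)\ge c^2k$. Since $uc^2=O(k\log^6k)$ and $c\ge\log_2k$, we obtain $C(f)/s(f)=O(\log^3k)$. For large $k$ this is at most $\log^4R(f)$. □

Table 1 collects the results.

| Questions on $[d]^n$ | Schemes | Lower bound for all | Attained by an example |
|---|---|---|---|
| all | non-adaptive | $\Omega(N)$ | $O(N)$ |
| all | adaptive, pools of size at most $k$ | $R/k$ | $O(R/k)$, for large $k$ and $R=\Omega(k^2\log^6k)$ |
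| yes/no with $C\le s\log^4R$ | adaptive | $\Omega(\sqrt R/\log^4R)$ | $O(\sqrt R\log^3R)$ |
| all | adaptive | $\Omega(R^{1/4})$ | $O(\sqrt R\log^3R)$ |

Table 1: Number of noisy pooled tests for fixed $d$ and $p$.

## 6 Discussion

### 6.1 Where the saving comes from

The informal argument of Section 2.2 is right about single items, and Lemma 3 makes it precise. It overlooks that a constant number of tests on $k$ items can detect a shift of $\sqrt k$ in their count, which takes on the order of $k$ exact tests. Such coarse information cannot settle an answer that depends on one item. It can, however, tell an adaptive scheme which items to inspect.

Both adaptivity and large pools are needed in the example. By Theorem 4 and (3.1), non-adaptive schemes need $\Omega(km)$ tests, whatever their pool sizes. Pools of size $k'<k$ need $\Omega(km/k')$ tests, even without noise.

The comparison with $R(f)$ rather than $D(f)$ matters. Randomization alone can give a nearly quadratic saving over deterministic testing (Ambainis et al., 2017). The saving in Theorem 9 is over the best randomized procedure, so it is due to pooling.

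### 6.2 Gaps in the results

For unrestricted pools and arbitrary questions, we have not determined the best exponent. It lies between $1/4$ and $1/2$. By (3.1), an example with exponent below $1/2$ would need pools that are polynomially larger than the total number of tests.

The example is artificial and is not monotone. We do not know whether a monotone question can have a polynomial saving over $R(f)$. Some natural questions have none. For instance, a non-constant question on $[d]^n$ that depends only on the count of label 1 has $s(f)\ge n/2$. It therefore needs $\Theta(n)$ noisy tests, by Theorem 6 and (4.2).

All results for general questions concern the worst label vector. Theorem 6 is proved only for the domain $[d]^n$.

## 7 Conclusion

Under constant multinomial noise, the linear lower bound for recovering all labels extends to every question in the non-adaptive setting. In the adaptive setting, a polynomial lower bound remains for questions defined on all label vectors, but the linear comparison with exact testing fails. Noisy pools of size $k$ can save the full factor $k$, and the total saving can be nearly quadratic. It remains open whether any question allows more than a quadratic saving.

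## A Proof of lemmas

**Proof of Lemma 2.** Since $h$ is a metric, we can change the labels one at a time. It thus suffices to treat $|B\cap X|=1$. Write $x=|X|$.

Every reading takes each value with probability at least $w$. We can therefore generate each of the $x-1$ unchanged readings as follows. With probability $dw$ it is uniform on $[d]$, and otherwise it is drawn from a residual distribution. The number of uniform readings is $L\sim\mathrm{Bin}(x-1,dw)$.

Condition on $L$, on the residual readings, and on a pair of readings $a,b$ of the changed item under $\beta$ and $\gamma$. By joint convexity, it suffices to bound the average of the conditional values of $h^2$. This value is zero if $a=b$.

Suppose that $a\ne b$. After removing a common shift, the two outcomes are a uniform multinomial vector with $L$ trials plus one count at $a$, or plus one count at $b$. Let $Z\sim\mathrm{Multin}(L+1,(1/d,\dots,1/d))$. The two outcomes have densities $dZ_a/(L+1)$ and $dZ_b/(L+1)$ with respect to the distribution of $Z$. Their squared Hellinger distance is
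$$\frac d{2(L+1)}\,\mathbb E\big(\sqrt{Z_a}-\sqrt{Z_b}\big)^2\le\frac d{2(L+1)}\,\mathbb E\frac{(Z_a-Z_b)^2}{Z_a+Z_b}\le\frac d{2(L+1)},$$
where $0/0=0$. The last step uses that, given $Z_a+Z_b$, the difference $Z_a-Z_b$ is a sum of that many independent fair signs. The lemma follows from
$$\mathbb E\frac1{L+1}=\frac{1-(1-dw)^x}{x\,dw}\le\frac1{x\,dw}.\qquad\square$$

**Proof of Lemma 3.** Write $g(X)=h^2(P_{\beta,X},P_{\gamma,X})$ and $A=\mathbb E_\beta\sum_ig(X^{(i)})$. Lemma 2 and $|B\cap X|^2\le|B|\,|B\cap X|$ give
$$A\le\frac{|B|}{2w}\sum_{j\in B}e_\beta(j).\tag{A.1}$$

Modify the scheme so that it aborts, without an answer, just before the sum of the $g(X^{(i)})$ would exceed $1/50$. Fix its coins. We claim that, with remaining budget $\theta$, the distributions of the remaining outcomes under $\beta$ and $\gamma$ satisfy $1-h^2\ge1-\theta$.

This is clear when no test remains. If the next test has $g(X)=g\le\theta$, backward induction gives
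$$1-h^2\ge(1-g)(1-\theta+g)=1-\theta+g(\theta-g)\ge1-\theta.$$
The two transcripts are thus within total variation $\sqrt{2/50}=1/5$. The same holds after averaging over the coins.

Under $\beta$, the modified scheme aborts with probability at most $50A$, so it outputs $f(\beta)$ with probability at least $2/3-50A$. Under $\gamma$, it outputs $f(\beta)$ with probability at most $1/3$. Hence $1/3-50A\le1/5$, which gives $A\ge1/375$. Together with (A.1), this proves the lemma. □

**Proof of Lemma 5.** *Part 1* (Nisan, 1991). Let $B$ be a minimal sensitive set at $\beta$, witnessed by $\gamma$. By minimality, resetting any one label of $\gamma$ in $B$ to its value in $\beta$ gives the answer $f(\beta)$. Every item of $B$ is therefore sensitive at $\gamma$.

*Part 2* (Midrijanis, 2004, with Theorem 1). The monomials
$$\prod_{j\in M}\mathbb 1\{\beta_j=a_j\},\qquad M\subseteq[n],\quad a_j\in[d-1],$$
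form a basis of the real functions on $[d]^n$. Expand the indicator of each answer of $f$ in this basis. Let $\deg f$ be the largest $|M|$ that has a non-zero coefficient in one of these expansions. Fixing labels does not increase the degree.

Take a monomial of this largest size. However the labels outside its set $M$ are fixed, its coefficient is unchanged, because only a larger monomial could contribute to it. If we also restrict each $\beta_j$ with $j\in M$ to $\{a_j,d\}$, we obtain a Boolean function of degree $|M|$. Theorem 1 gives $\deg f\le s(f)^2$.

Now use the following procedure. While $f$, restricted to the labels found so far, is not constant, test all items of a largest monomial of the restriction. Let $\beta$ be the true vector and $M$ the set tested in some round. Fixing all labels outside $M$ as in $\beta$ leaves a non-constant function, so $M$ contains a set that is sensitive at $\beta$. The sets tested in different rounds are disjoint. Hence there are at most $bs(f)$ rounds, each with at most $s(f)^2$ tests.

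*Part 3* (see Buhrman & de Wolf, 2002). While the answer is undetermined, choose a yes-certificate of size at most $C(f)$ that agrees with the known labels, and test its items.

Suppose that the answer is still undetermined after $C(f)$ rounds. Then some no-certificate of size at most $C(f)$ agrees with all known labels. In every round it contradicted the chosen yes-certificate on an item that had not yet been tested. All its items have therefore been tested, which determines the answer. This is a contradiction. □

**Proof of Lemma 7.** Put $L=c+t$, and choose a uniformly random subspace of $\mathbb F_2^L$ of dimension $\lfloor L/2\rfloor$. A fixed non-zero vector lies in this subspace with probability at most $2^{-\lfloor L/2\rfloor}$, and the same holds for its dual. At most $2^{0.47L}$ vectors have weight at most $L/10$. For large $L$ there is therefore a subspace such that neither it nor its dual contains a non-zero vector of weight at most $t/10$.

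Since $c\ge20$, we have $c\le t/20$. Deleting the first $c$ coordinates thus leaves distance more than $t/20$, which is the first property.

The condition on the dual says that no non-trivial linear relation holds among $t/10$ or fewer coordinates. Any such coordinates of a uniform codeword are independent and uniform. Since $c+|I|\le t/10$, the second property follows. □

**Proof of Lemma 8.** Suppose that $i<\ell$ entries have been drawn and that $v$ of them are ones. For a block that shows 0 or 1, the next entry is a one with respective probability
$$\theta_0=\frac{k/2-\sqrt k-v}{k-i},\qquad\theta_1=\frac{k/2+\sqrt k-v}{k-i}.$$
Since $k\ge64$ and $i\le k/8$, both lie in $[1/4,3/4]$, and they differ by at most $4/\sqrt k$. The relative entropy of this step is at most
$$\frac{(\theta_0-\theta_1)^2}{\theta_1(1-\theta_1)}\le\frac{86}k.$$
The chain rule and Pinsker's inequality give $\mathrm{TV}(P_0,P_1)\le\sqrt{43\delta}<\eta$.

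Let $P$ be the pointwise minimum of $P_0$ and $P_1$, normalized to have mass one. Then $(1-\eta)P\le P_a$ for both values of $a$. We can therefore take $P'_a=\big(P_a-(1-\eta)P\big)/\eta$. □
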